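# An elementary convergence proof for the Alefeld–Wang enclosure method for almost linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the complementarity problem $x\ge 0,\ l(x)\ge 0,\ x^Tl(x)=0$ for $l(x)=Mx+\Phi(x)$. Here $M$ is an H-matrix with positive diagonal, and $\Phi$ is diagonal with a bounded nonnegative derivative on a given interval vector. Alefeld and Wang proved that if this interval vector passes their inclusion test, then it contains a solution, to which their interval iteration converges. We give a short proof from the scalar mean value theorem and the nested interval principle. It needs no fixed point theorem, spectral radius or contraction constant. Their results on starting intervals and on unique solvability are also reproved, the latter for every continuous increasing diagonal $\Phi$.

**Mathematics Subject Classification (2020):** 90C33, 65G30, 65K15

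**Keywords:** Almost linear complementarity problem, H-matrix, interval iteration, invariant sets, nested intervals.

## 1 Introduction

For a mapping $l$ from a subset of $\mathbb R^n$ into $\mathbb R^n$, the nonlinear complementarity problem asks for a vector $x$ with

$$x\ge 0,\qquad l(x)\ge 0,\qquad x^Tl(x)=0. \tag{1}$$

Take a diagonal matrix $\Delta$ with positive diagonal and put

$$p(x)=\max\{0,\,x-\Delta l(x)\}. \tag{2}$$

Since $x-p(x)=\min\{x,\Delta l(x)\}$, the solutions of (1) are exactly the fixed points of $p$.

We treat the almost linear case $l(x)=Mx+\Phi(x)$, where $M$ is a real matrix whose diagonal part $D$ has positive diagonal entries, and $\Phi(x)=(\varphi_i(x_i))$ is a diagonal mapping. Suppose that $\Phi$ is differentiable on an interval vector $[x]$ and that diagonal matrices $\Phi_1',\Phi_2'$ satisfy

$$0\le \Phi_1'\le \Phi'(z)\le \Phi_2'\qquad\text{for all } z\in[x]. \tag{3}$$

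Alefeld and Wang [3] assume that $\Phi$ is increasing and obtain these bounds from an interval evaluation of $\Phi'$, whose lower bound they take to be nonnegative. We allow any bounds satisfying (3). Put

$$\Delta=(D+\Phi_2')^{-1},\qquad [A]=I-\Delta\,(M+[\Phi_1',\Phi_2']), \tag{4}$$

and, for $y\in[y]\subseteq[x]$,

$$\Gamma(y,[y])=\max\{0,\ y-\Delta l(y)+[A]([y]-y)\}. \tag{5}$$

The inclusion test of [3] is

$$\Gamma(x,[x])\subseteq[x], \tag{6}$$

where $x$ is some point of $[x]$, not necessarily its center. The enclosure method is

$$[x^0]=[x],\qquad [x^{k+1}]=\Gamma(x^k,[x^k])\cap[x^k],\quad k=0,1,2,\dots, \tag{7}$$

where $x^k$ is the center of $[x^k]$. As in [3], the matrices $\Delta$ and $[A]$ stay fixed during the iteration.

The main theorem of [3], Theorem 2 there, states that if $M$ is an H-matrix and (6) holds, then the iterates enclose a solution of (1) and shrink to it. Its proof has two parts. Existence comes from a verification theorem in [4], a consequence of Brouwer's fixed point theorem. Convergence comes from three facts of matrix theory: adding a nonnegative diagonal preserves M-matrices, a regular splitting of an M-matrix has an iteration matrix of spectral radius less than one, and the powers of such a matrix tend to zero (see [12]).

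The aim of this note is to prove the theorem without any of these results. We reverse the order of the argument. The iterates are nonempty because *each of them is mapped into itself by $p$*, and this can be seen before a solution is known to exist. The definition of an H-matrix then forces their intersection to be a single point. That point is again mapped to itself, so it is a solution.

Several ingredients are due to others. Lemma 1 below contains the mean value enclosure of Krawczyk [8] and Moore [9], in the form used in [3] and [4], and a coarser version of the diameter estimate of [3]. We prove both. Passing to the limit in a diameter inequality is a common device in interval analysis [2]. Kolodner [7] and Boyd and Wong [5] obtained the contraction principle from nested sets, and Wu [13] studied the exact iteration $I_{k+1}=I_k\cap f(I_k)$ for continuous functions of one variable.

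The usual contraction arguments for projected iterations (see [1], [6] and [11]) would give another proof. Besides Lemma 1, that route needs a weighted norm or a spectral bound, a contraction estimate for $p$, and Banach's theorem. The invariance of the iterates makes these steps unnecessary too.

## 2 Preliminaries and Notation

Inequalities, absolute values, maxima and minima are understood componentwise. An interval vector $[v]=[\underline v,\overline v]$ is nonempty and compact, and has diameter $d([v])=\overline v-\underline v$. Convergence of interval vectors means convergence of their endpoints. We write $p([v])=\{p(z):z\in[v]\}$ for the exact image. For an interval matrix $[C]$, the real matrix $|[C]|$ consists of the largest absolute values attained in its entries.

The definition of the interval operations gives

$$C\in[C],\ v\in[v]\ \Longrightarrow\ Cv\in[C][v], \tag{8}$$

$$|[C]|\le P,\ [v]\subseteq[-r,r]\ \Longrightarrow\ [C][v]\subseteq[-Pr,Pr]. \tag{9}$$

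The interval vector $\max\{0,[v]\}=[\max\{0,\underline v\},\max\{0,\overline v\}]$ contains $\max\{0,v\}$ for every $v\in[v]$, and its diameter is at most $d([v])$.

Write $M=(m_{ij})=D-B$. As the diagonal of $M$ is positive, its comparison matrix is $\langle M\rangle=D-|B|$. By definition, $M$ is an H-matrix if $\langle M\rangle$ is nonsingular and $\langle M\rangle^{-1}\ge0$. Multiplication by this inverse shows that

$$\langle M\rangle w\le0\ \Longrightarrow\ w\le 0. \tag{10}$$

The proof of the main theorem uses no other property of H-matrices.

## 3 Results

Let (3) hold and let $\Delta=\operatorname{diag}(\delta_i)$ and $[A]$ be given by (4). The off-diagonal entries of $[A]$ are $-\delta_im_{ij}$. Its $i$-th diagonal entry lies in $[0,\,1-\delta_im_{ii}]$, by the choice of $\Delta$ and because $\Phi_1'\ge0$. Thus

$$|[A]|\le P:=I-\Delta\langle M\rangle. \tag{11}$$

**Lemma 1** *Assume (3) and (4), and let $y\in[y]\subseteq[x]$. Then*

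*(a) $p([y])\subseteq\Gamma(y,[y])$;*

*(b) $d(\Gamma(y,[y]))\le P\,d([y])$ if $y$ is the center of $[y]$.*

**Proof** (a) Let $z\in[y]$. The mean value theorem for each $\varphi_i$ gives $\Phi(z)-\Phi(y)=\Theta(z-y)$ with a diagonal matrix $\Theta\in[\Phi_1',\Phi_2']$. Hence

$$z-\Delta l(z)=y-\Delta l(y)+\bigl(I-\Delta(M+\Theta)\bigr)(z-y).$$

Apply (8) and take the maximum with $0$.

(b) Here $[y]-y=[-r,r]$ with $2r=d([y])$. By (9) and (11), $[A]([y]-y)$ has diameter at most $2Pr$. Neither a translation nor the maximum with $0$ increases the diameter. □

**Theorem 1** ([3, Theorem 2]) *Let $l(x)=Mx+\Phi(x)$, where $M$ is an H-matrix with positive diagonal and the diagonal mapping $\Phi$ satisfies (3) on $[x]$. Define $\Gamma$ by (4) and (5), and suppose that (6) holds for some $x\in[x]$. Then (1) has a solution $x^*\in\Gamma(x,[x])\subseteq[x]$. No intersection in (7) is empty, every $[x^k]$ contains $x^*$, and $[x^k]\to x^*$.*

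**Proof** *Step 1: every iterate is nonempty and satisfies*

$$p([x^k])\subseteq[x^k]. \tag{12}$$

For $k=0$ this follows from Lemma 1(a) and (6). If it holds for $k$, then Lemma 1(a) gives

$$p([x^k])\subseteq\Gamma(x^k,[x^k])\cap[x^k]=[x^{k+1}].$$

So $[x^{k+1}]$ is nonempty, and $p([x^{k+1}])\subseteq p([x^k])\subseteq[x^{k+1}]$.

*Step 2: the iterates shrink to a point.* Being nested, they converge to their intersection, which is a nonempty interval vector. Its diameter $d^*\ge0$ is the limit of $d^k:=d([x^k])$. By Lemma 1(b),

$$d^{k+1}\le d^k-\Delta\langle M\rangle d^k. \tag{13}$$

Letting $k\to\infty$ and multiplying by $\Delta^{-1}\ge0$, we get $\langle M\rangle d^*\le0$. Hence $d^*=0$ by (10), and the intersection is a single point $x^*$.

*Step 3: this point is a solution.* By (12), $p(x^*)$ lies in every $[x^k]$, so $p(x^*)=x^*$. Finally, $x^*=p(x^*)\in\Gamma(x,[x])$ by Lemma 1(a). □

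The proof of the main theorem is now complete. The rest of this section recovers the accompanying statements of [3].

**Remark 1** Keep the hypotheses of Theorem 1 except (6). By Lemma 1(a), a solution in $[x]$ stays in every iterate. Step 2 then shows that (7) converges to it, which is Remark 1 of [3].

Conversely, suppose that no iterate is empty, and let $x^*$ be the point given by Step 2. Both $x^*$ and $p(x^*)$ lie in $\Gamma(x^k,[x^k])$, whose diameter is at most $Pd^k\to0$. So $x^*$ is a solution. Thus (7) reaches an empty intersection if and only if $[x]$ contains no solution. □

**Remark 2** Methods (II) and (III) of [3] update the derivative bounds. Under the hypotheses of Theorem 1, let step $k$ use an enclosure $[\Phi_{1,k}',\Phi_{2,k}']\subseteq[\Phi_1',\Phi_2']$ of $\Phi'$ on $[x^k]$, together with $\Delta_k=(D+\Phi_{2,k}')^{-1}$. The solution $x^*$ is a fixed point of (2) for every $\Delta_k$. So Lemma 1, applied with the data of step $k$, shows that $x^*$ stays in all iterates and that

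$$\langle M\rangle d^k\le\Delta_k^{-1}(d^k-d^{k+1})\le\Delta^{-1}(d^k-d^{k+1}).$$

Convergence follows as in Step 2.

Summing this inequality over $N$ consecutive steps and multiplying by $\langle M\rangle^{-1}\ge0$ gives

$$N d^{k+N}\le d^k+\dots+d^{k+N-1}\le\langle M\rangle^{-1}\Delta^{-1}d^k .$$

Hence, for (7) and for both variants, any $N\ge2\|\langle M\rangle^{-1}\Delta^{-1}\|_\infty$ steps reduce $\|d^k\|_\infty$ by at least one half. □

Inequality (11) also supplies a starting interval.

**Theorem 2** *Let $M$ be an H-matrix with positive diagonal and $\Phi$ a diagonal mapping. Let $r\ge0$ satisfy $\langle M\rangle r\ge-\Phi(0)$. If (3) holds on $[x]$, where $[x]=[-r,r]$ or $[x]=[0,r]$, then*

$$\Gamma(0,[x])\subseteq[0,r]\subseteq[x].$$

**Proof** By (9) and (11), the upper endpoint of $-\Delta l(0)+[A][x]$ is at most

$$-\Delta\Phi(0)+Pr=r-\Delta\bigl(\Phi(0)+\langle M\rangle r\bigr)\le r.$$

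Since $r\ge0$, taking the maximum with $0$ gives the claim. □

For every $\alpha\ge1$, the vector $r=\alpha\langle M\rangle^{-1}\max\{0,-\Phi(0)\}$ meets both conditions on $r$. This choice gives Theorem 3 of [3].

**Theorem 3** *Let $M$ be an H-matrix with positive diagonal, and let each $\varphi_i$ be continuous and nondecreasing on $[0,\infty)$. Then problem (1) with $l(x)=Mx+\Phi(x)$ has exactly one solution.*

**Proof** Put $r=\langle M\rangle^{-1}\max\{0,-\Phi(0)\}$. If bounds (3) exist on $[0,r]$, as they do in [3], then Theorems 1 and 2 give a solution in $[0,r]$.

Otherwise, for $0<h\le1$, replace $\varphi_i$ by

$$\varphi_i^h(t)=\frac1h\int_t^{t+h}\varphi_i(s)\,ds .$$

This function has a continuous nonnegative derivative, and $\varphi_i^h(0)\ge\varphi_i(0)$. Theorems 1 and 2 therefore give a solution $x^h$ of the modified problem in the same interval vector $[0,r]$. As $h\to0$, we have $\varphi_i^h\to\varphi_i$ uniformly on $[0,r_i]$. By compactness, $x^h$ converges along some sequence $h\to0$, and the limit satisfies (1).

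For uniqueness, let $x$ and $y$ be solutions, put $w=|x-y|$, and fix $i$. If $w_i=0$, then $(\langle M\rangle w)_i=-(|B|w)_i\le0$. If $w_i>0$, we may assume by symmetry that $x_i>y_i\ge0$. Then $l_i(x)=0\le l_i(y)$, so

$$0\ge l_i(x)-l_i(y)\ge (M(x-y))_i\ge(\langle M\rangle w)_i .$$

Thus $\langle M\rangle w\le0$, and (10) gives $w=0$. □

**Remark 3** Theorem 3 contains Theorem 4 of [3], which is derived there under that paper's standing differentiability assumptions. As Alefeld and Wang point out, uniqueness was already covered by the work of Moré [10]. The sign argument above is the standard one for complementarity problems.

## 4 Numerical Examples

Both examples have $n=1$ and $M=1$, and all values are exact.

**Example 1** This example shows why the induction in Step 1 is carried out for $p$ and not for the test (6). Let $\Phi(x)=x^2-12$ on $[x]=[0,4]$, so that $x^*=3$. With $[\Phi_1',\Phi_2']=[0,8]$ we have $\Delta=\frac19$ and $[A]=[0,\frac89]$. Then

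$$\Gamma(4,[x])=[0,\tfrac{28}9]\subseteq[x],\qquad \Gamma(2,[x])=[\tfrac89,\tfrac{40}9]\not\subseteq[x].$$

The test holds at $x=4$ but fails at the center, which is the point used by (7). Nevertheless $p([x])=[\frac43,\frac{28}9]$ lies in $[x^1]=[\frac89,4]$, as Step 1 asserts.

**Example 2** Continuity cannot be omitted from Theorem 3. Let $\Phi(x)=-2$ for $x<1$ and $\Phi(x)=0$ for $x\ge1$. Then $l(x)<0$ on $[0,1)$ and $x\,l(x)>0$ on $[1,\infty)$, so (1) has no solution.
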